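# Color Refinement Decides What Supervised Training Can Learn from Multi-Instance Weak Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-instance partial label learning, a learner sees $M$ instances together with a function $\sigma$ of their hidden labels. The known necessary and sufficient conditions for learnability are statistical: they assume that a loss coupling all $M$ predictions can be minimized. We ask when ordinary supervised training, modeled as an oracle for empirical risk minimization (ERM), is enough, and we answer this for every transition.

Color refinement, the classical graph isomorphism heuristic, defines a partition of the $c$ hidden labels. For every class of Natarajan dimension $d$, the cell containing an instance's label can be learned with at most $c-1$ oracle calls and $\tilde O(d/\epsilon)$ weak samples. Predicting the label better than its cell allows takes $2^{\Omega(d)}$ calls in the worst case, however many weak samples are available. The correspondence holds step by step: $t$ rounds of training achieve exactly the risk given by $t$ rounds of refinement.

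We also determine how many gold labels remove the barrier, what oracles coupling $k$ predictions can learn, and which transitions can be learned efficiently when both $\sigma$ and the data distribution are unknown.

## 1 Introduction

Suppose we want to train a classifier $f$, but each training sample is a *bag* $(x_1,\dots,x_M,s)$. The gold labels $y_1,\dots,y_M$ are hidden, and $s=\sigma(y_1,\dots,y_M)$ is the output of a *transition* $\sigma$, such as a logic program. Wang, Tsamoura and Roth [1] named this setting *multi-instance partial label learning*.

They proved that the problem is learnable exactly when $\sigma$ is *$M$-unambiguous*, meaning that $a\mapsto\sigma(a,\dots,a)$ is injective. They obtained the supervised rate $\tilde O(d/\epsilon)$ when $\sigma$ is also *1-unambiguous*, meaning that at some position every change of label changes $s$.

Their learner minimizes the number of bags with $\sigma(f(x_1),\dots,f(x_M))\ne s$. Being able to train a model on labeled instances gives no evident way to solve this coupled problem. Systems based on abduction or expectation maximization [8, 9] work around it by alternating between pseudo-labeling and supervised training. This raises two questions. *For which transitions can supervised training recover the hidden labels? How many training rounds does it need?*

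**Example 1 (Five digit tasks).** Let the hidden labels be independent uniform digits. Our results give the following table. The risk is the least worst-case error achievable with subexponentially many supervised training runs.

| Weak label $s$ | Learnable information | Rounds needed | Risk |
|---|---|---|---|
| $y_1+y_2+y_3$ | the digit | 1 | 0 |
| $\mathbb 1\{y_1<y_2\}$ | the digit | 1 | 0 |
| $\mathbb 1\{y_2=y_1+1\}$ | the digit | 5 | 0 |
| $(y_1+2y_2)\bmod 10$ | its parity | 1 | 0.8 |
| $(y_1+y_2+y_3)\bmod 10$ | none | 0 | 0.9 |

The first, fourth and fifth transitions are all 1- and $M$-unambiguous, so [1] gives them the same rate.

Every row comes from one procedure. Start with all labels of the same color. Separate two labels if they induce different distributions on the position in the bag, the weak label and the colors of the other instances. Repeat until nothing changes.

**Contributions.**

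- We prove that the final colors determine the optimal risk of learning with a supervised ERM oracle, and that the colors after $t$ steps determine the optimal risk after $t$ training rounds, see Section 3. The results allow randomized transitions and arbitrarily dependent hidden labels.
- We show that an efficient learner needs $0$, $\tilde\Theta(d)$ or $\tilde\Theta(d/\epsilon)$ gold labels, and we identify each case. We also characterize oracles that couple $k$ predictions, which range from supervised ERM to the minimizer of [1], see Section 4.
- In the distribution-free model of [1], we give a necessary and sufficient condition for oracle-efficient learning. The same condition governs learning, up to a renaming of labels, when $\sigma$ is unknown, see Section 5.

All theorems are proved in the appendix.

## 2 Preliminaries

We write $[M]=\{1,\dots,M\}$ and $\mathrm{TV}$ for total variation distance. The notation $\tilde O$ hides logarithmic factors in all parameters. When a task is called *fixed*, constants may depend on it.

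**Classifiers.** Let $\mathcal Y$ have $c$ labels and let $\mathcal F\subseteq\mathcal Y^{\mathcal X}$ have Natarajan dimension at most $d$. The data distribution $\mathcal D$ is *realizable*: $y=f^*(x)$ for some $f^*\in\mathcal F$. We write $\mathcal D_a$ for the law of $x$ given $y=a$, and $\mathcal R(h)=\mathbb P_{\mathcal D}(h(x)\ne y)$ for the risk. A *gold sample* is a draw from $\mathcal D$.

**Tasks.** A *task* is a distribution $\mu$ on $\mathcal Y^M\times\mathcal S$, with $\mathcal S$ finite. Let $J$ be an independent uniform position in $[M]$. The *prior* of the task is $p_a=\mathbb P(y_J=a)$, and we consider distributions $\mathcal D$ with label marginal $p$. A bag is generated by drawing $(\mathbf y,s)\sim\mu$, drawing each $x_i\sim\mathcal D_{y_i}$ independently, and revealing $(\mathbf x,s)$.

The model of [1] is the task $\mu_{\sigma,p}$, in which the $y_i$ are i.i.d. with law $p$ and $s=\sigma(\mathbf y)$. Let $p_{\min}$ be the least positive entry of $p$. We set $\kappa=1$ if the labels are i.i.d. and $\kappa=p_{\min}$ otherwise.

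**Oracles.** A *call* to a supervised ERM oracle is a finite list of instances $x_j$ with cost tables $\phi_j:\mathcal Y\to\mathbb R$. The oracle returns some $f\in\mathcal F$ minimizing
$$L(f)=\sum_j\phi_j(f(x_j)).$$
This covers training on hard, soft or weighted pseudo-labels.

## 3 Learning With a Supervised Oracle Under a Known Transition

We first give matching upper and lower bounds on the risk (Theorems 1 and 2). We then refine them to count training rounds (Theorem 3).

**Problem setting.** The learner knows $\mu$ and $d$, receives bags, and accesses $\mathcal F$ only through the oracle. It may evaluate the returned classifiers anywhere and may output any classifier. We count samples and calls, and these budgets do not depend on $\mathcal X$. The learner *achieves risk $e$* if its expected risk is at most $e$ for every $\mathcal X$, $\mathcal F$, $\mathcal D$ and oracle as above. It is *oracle-efficient* if its budgets are polynomial in $d$ and $1/\epsilon$. It has no gold samples unless we say so.

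### 3.1 Oracle-Efficient Learnability

A *partition* $\Pi$ always means a partition of the support of $p$. The cell $\Pi(a)$ containing $a$ is the *color* of $a$, and $p(\cdot\mid C)$ is the prior conditioned on a cell $C$. The least risk of predicting a label from its color is
$$\mathrm{err}(\Pi)=1-\sum_{C\in\Pi}\max_{a\in C}p_a .$$
It is zero exactly when $\Pi$ is *discrete*, that is, when all cells are singletons.

Suppose we could already recognize colors. The information that the rest of a bag offers about one instance would then be the following.

**Definition 1 (Stability).** The *context* of position $J$ is $O^\Pi=(J,\ s,\ (\Pi(y_i))_{i\ne J})$. Let $Q^\Pi_a$ be its law given $y_J=a$, and let
$$\mathrm{gap}(\Pi)=\max\{\mathrm{TV}(Q^\Pi_a,Q^\Pi_b):\Pi(a)=\Pi(b)\}.$$
The partition $\Pi$ is *stable* if $\mathrm{gap}(\Pi)=0$.

**Definition 2 (Color refinement).** Let $\Pi_0$ have a single cell. Two labels share a cell of $\Pi_{j+1}$ if they share a cell of $\Pi_j$ and have the same law $Q^{\Pi_j}$. The sequence becomes constant within $c-1$ steps, and we call its limit $\Pi^*$.

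The limit is the coarsest stable partition. Indeed, if a stable $\Pi$ refines $\Pi_j$, then $O^{\Pi_j}$ is a function of $O^\Pi$, so $\Pi$ also refines $\Pi_{j+1}$. For two independent uniform labels, Definition 2 is ordinary color refinement on the complete directed graph with loops whose edge $(a,b)$ is marked $\sigma(a,b)$.

For $\lambda\in(0,1]$, let $e(\lambda)=\max\{\mathrm{err}(\Pi):\mathrm{gap}(\Pi)<\lambda\}$.

**Theorem 1 (Upper bound).** *For every task and all $\lambda,\epsilon,\delta\in(0,1]$, there is a learner that makes at most $c-1$ calls, uses*
$$\tilde O\!\left(\frac{c^4\,(d+\log(1/\delta))}{\lambda^2}\Big(\frac1\epsilon+\frac{cM}{\kappa\lambda}\Big)\right)$$
*bags, and outputs $h$ with $\mathcal R(h)\le e(\lambda)+\epsilon$ with probability at least $1-\delta$.*

For the converse, we measure what a bag reveals about individual labels beyond their colors. Let $W=(s,\Pi(y_1),\dots,\Pi(y_M))$ and define
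$$\chi(\Pi)=\sum_{i=1}^M\chi_i,\qquad \chi_i=\mathbb E\Bigg[\sum_{a\in\Pi(y_i)}\frac{\mathbb P(y_i=a\mid W)^2}{p(a\mid\Pi(y_i))}\Bigg]-1 .$$
Appendix A shows that $0\le\chi(\Pi)\le 2cM\,\mathrm{gap}(\Pi)$. In particular, $\chi$ vanishes on stable partitions.

**Theorem 2 (Lower bound).** *For every task and partition $\Pi$, no learner with $m$ bags, $\ell$ gold samples and $q$ calls achieves risk below*
$$\mathrm{err}(\Pi)-qM\left(q\,c^{\ell}\,e^{m\chi(\Pi)}\,2^{-d}\right)^{1/(2M)} .$$
*This holds for learners with unlimited computation, exact oracles, and classes with at most $2^d$ members.*

*Proof sketch.* We hide the target among random decoys that have the right colors. When $\Pi$ is stable, the target looks like a decoy on the first instances of all bags, on the second instances of all bags, and so on. Only the dependence between positions sets it apart. An additive cost can exploit that dependence by at most a fixed power of a probability (Lemma 3), so the target rarely beats every decoy.

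Taking $\lambda$ no larger than the least positive gap gives the main result.

**Corollary 1 (Exact characterization).** *For a fixed task, risk $\mathrm{err}(\Pi^*)+\epsilon$ is achievable with at most $c-1$ calls and $\tilde O(d/\epsilon)$ bags. Any constant risk below $\mathrm{err}(\Pi^*)$ requires $2^{\Omega(d)}$ calls, regardless of the number of bags. Hence the task is oracle-efficiently learnable if and only if color refinement separates all labels.*

**Example 2.** The bounds also describe structured labels and large bags.

- **(EQUATIONS):** Let $(y_1,y_2,y_3)$ be uniform over the 55 digit solutions of $y_1+y_2=y_3$, with no weak label. The law of $J$ given $y_J=a$ is $(10-a,\,10-a,\,a+1)/(21-a)$. These ten vectors have rank two, so the rank criterion of [2] fails. They are distinct, so $\Pi_1$ is discrete and the task is learnable.
- **(WEIGHTED-SUM):** Let $s=\sum_i\alpha_iy_i$ for i.i.d. labels in $\{0,\dots,c-1\}$, with weights not all zero. At a position with the largest $|\alpha_i|$, changing the label shifts the mean of $s$ by at least a $1/(cM)$ fraction of its range. Every non-discrete partition therefore has gap at least $1/(cM^2)$. The number of bags is polynomial in $M$ for every prior.
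- **(PARITY):** Let $s$ be the parity of $M$ i.i.d. bits of mean $\frac12+\beta$, where $0<\beta\le\frac14$. Then $\mathrm{gap}(\Pi_0)=\lambda:=(2\beta)^{M-1}$. Each $\chi_i$ is the squared correlation of $y_i$ and $s$, which is at most $\lambda^2$. For small constant risk and large $d$, Lemma 1 needs $\tilde O(d/\lambda^2)$ bags, and Theorem 2 shows that $\Omega(d/(M\lambda^2))$ are necessary with polynomially many calls. This cost is exponential in $M$ even for a fixed unbalanced prior.

**Remark.** The orbits of the label permutations that preserve $\mu$ form a stable partition. Such permutations are a familiar source of reasoning shortcuts [4, 5]. Stability is a strictly broader obstruction: the last task in Example 1 has no such symmetry, yet $\Pi_0$ is stable.

### 3.2 The Number of Training Rounds

A learner has *$t$ rounds* if it makes its calls in $t$ batches and chooses each batch before seeing any answer from that batch. Running $t$ iterations of pseudo-labeling and retraining, with any number of parallel restarts, is an example.

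**Theorem 3 (Rounds equal refinement steps).** *Fix a task and $t\ge1$.*

1. *A $t$-round learner achieves risk $\mathrm{err}(\Pi_t)+\epsilon$ with at most $c-1$ calls and $\tilde O(d/\epsilon)$ bags.*
2. *Let $B=\lfloor2^{d/(6tM^t)}\rfloor$ and suppose $B\ge\max\{M,2\}$. No $t$-round learner with at most $B$ calls achieves risk below $\mathrm{err}(\Pi_t)-2/B$, regardless of the number of bags.*

**Example 3 (SUCCESSOR).** Let $s=\mathbb 1\{y_2=y_1+1\}$ for independent uniform labels in $[c]$. Each refinement step splits off the smallest and the largest unresolved label. The optimal risk after $t<c/2$ rounds is therefore $(c-2t-1)/c$. So the number of calls in Theorem 1 is optimal up to a constant factor, and exponentially many parallel runs cannot replace one missing round.

## 4 Learning With Additional Resources

When $\Pi^*$ is not discrete, the learner needs more than bags and supervised training. We consider gold samples (Theorem 4) and stronger oracles (Theorem 5).

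### 4.1 Gold Samples

Pretraining on a few gold samples markedly improves accuracy in several experiments of [1]. We determine how many are needed in the worst case. Call two distinct labels *twins* if they have the same law $Q^\Pi$ for the discrete partition $\Pi$. Twins look alike even when all other labels in the bag are revealed.

**Theorem 4 (Gold-sample trichotomy).** *Fix a task, and let $\epsilon$ be small enough and $d$ large enough. The number of gold samples that an oracle-efficient learner needs to achieve risk $\epsilon$ is*

1. *zero, if $\Pi^*$ is discrete;*
2. *$\tilde\Theta(d)$, if $\Pi^*$ is not discrete and there are no twins;*
3. *$\tilde\Theta(d/\epsilon)$, if there are twins.*

In the second case, gold samples are needed to reach a constant accuracy, and bags do the rest. The last two tasks of Example 1 are of this kind, although statistically they need no gold sample at all.

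### 4.2 Oracles That Couple Several Predictions

A *$k$-instance oracle* minimizes $L(f)=\sum_j\phi_j(f(\mathbf x_j))$, where each $\mathbf x_j$ is a tuple of at most $k$ instances and $\phi_j$ is an arbitrary cost table. Supervised ERM has $k=1$, and the minimizer of [1] has $k=M$. The oracle is *$\alpha$-accurate* if its answer is within $\alpha\sum_j(\max\phi_j-\min\phi_j)$ of the minimum.

**Definition 3 ($k$-stability).** A partition $\Pi$ is *$k$-stable* if, given $W=(s,\Pi(y_1),\dots,\Pi(y_M))$, any $k$ or fewer labels $y_i$ are independent with laws $p(\cdot\mid\Pi(y_i))$. Let $e_k$ be the largest value of $\mathrm{err}(\Pi)$ over $k$-stable partitions.

By Bayes' rule, 1-stability is stability.

**Theorem 5 (The oracle hierarchy).** *Fix a task and $k\ge1$.*

1. *Risk $e_k+\epsilon$ is achievable with $O(1)$ calls to a $k$-instance oracle, $\tilde O(d/\epsilon^2)$ bags and $\tilde O(1/\epsilon^2)$ gold samples. Each call uses each sampled instance at most once, and accuracy $\alpha=\Theta(\epsilon)$ suffices.*
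2. *No constant risk below $e_k$ is achievable with $2^{o(d)}$ calls, $o(d)$ gold samples and any number of bags. This holds for exact oracles if the tuples within each call are disjoint. It holds for arbitrary tuples if the oracle is $\alpha$-accurate for a fixed $\alpha>0$.*

The gold samples in part 1 only select among constantly many candidates, and their number does not grow with $d$.

**Example 4.** Let $s$ be the last digit of the sum of $M\ge2$ independent uniform digits. Any $M-1$ labels are jointly independent of $s$, so $e_{M-1}=0.9$, whereas $e_M=0$. The coupling of all $M$ predictions in [1] cannot be reduced by even one.

## 5 Learning Under an Unknown Transition and Prior

**Problem setting.** We return to the distribution-free model of [1]. The transition $\sigma:\mathcal Y^M\to\mathcal S$ is deterministic, the instances are i.i.d., and the prior is arbitrary and unknown. We treat $c$, $M$ and $\mathcal S$ as fixed. If $\sigma$ is also unknown, the names of the labels cannot be recovered. We then measure the risk *up to renaming*, $\min_{\nu:\mathcal Y\to\mathcal Y}\mathcal R(\nu\circ h)$.

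**Definition 4 (Color-unambiguity).** A transition $\sigma$ is *color-unambiguous* if, for every prior $p$, the partition $\Pi^*$ of the task $\mu_{\sigma,p}$ is discrete.

Every nonzero weighted sum is color-unambiguous by Example 2. The parity of three bits is $M$-unambiguous but not color-unambiguous, as the uniform prior shows.

**Theorem 6 (Distribution-free learnability).**

1. *An $M$-unambiguous transition admits an oracle-efficient distribution-free learner if and only if it is color-unambiguous.*
2. *One oracle-efficient learner, given neither $\sigma$ nor $p$, achieves risk $\epsilon$ up to renaming for all color-unambiguous transitions. For every other transition this is impossible, even if $\sigma$ and $p$ are given.*

**Remark.** The result of [1] for unknown transitions restricts the space of candidate transitions and assumes a lower bound on the per-class accuracy of every classifier in $\mathcal F$. Part 2 needs neither assumption, at the price of renaming.

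For a fixed $M$-unambiguous transition, the obstruction occurs only at special priors.

**Proposition 1.** *If $\sigma$ is $M$-unambiguous, then $\Pi_1$ is discrete for Lebesgue-almost every prior.*

Example 1 shows that the uniform prior can be one of the exceptions. PARITY shows that the cost diverges near an exception, and can be exponential in $M$ far from it.

## 6 Related Work

**Neuro-symbolic learning.** Statistical learnability is studied in [1, 3, 6], and identifiability in the work on reasoning shortcuts [4, 5]. Maene et al. [7] study the hardness of computing gradients through the symbolic component. Our lower bounds persist when all such inference is free.

The closest result is the rank criterion of Tao et al. [2]. In our notation, they show that an instance-wise risk recovers the labels if the laws $Q_a^{\Pi_0}$ are linearly independent. That condition is sufficient, and it also covers soft labels. For realizable data, we show that the laws only need to become distinct at some refinement step, and that this is necessary. For $M=1$, the sufficiency of separated observation laws goes back to Wang, Ning and Roth [10].

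**Reductions to supervised learning.** Reductions are known for particular weak signals, including multiple-instance labels [11, 12], pairwise similarity with unbalanced classes [13], coarse labels [14] and hidden correspondences [15]. Lower bounds against optimization oracles are known for other problems, such as online learning [16] and multicalibration [17]. We know of no earlier necessary and sufficient condition for oracle-efficient learning under a general multi-instance transition.

**Techniques.** Color refinement characterizes fractional graph isomorphism [18] and the expressive power of message-passing networks [19]. Limited independence is a known source of hardness in planted constraint satisfaction [20]. Lemma 3 builds on the quantile argument for sums with fixed marginals [22], and Lemma 4 is a form of the sampling lemma of [21]. The loss in Theorem 5 is least-squares density-ratio fitting [23].

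## 7 Conclusions

Color refinement on the hidden labels determines what supervised training can extract from multi-instance weak labels, and in how many rounds. The criterion depends only on the task, so it can be checked before any model is trained.

Our lower bounds concern learners that access the class through an oracle. They do not exclude methods that exploit a particular architecture. Our upper bounds assume realizability, and instances that are independent given their labels. Removing these assumptions is open, as is Theorem 5 for exact oracles with overlapping tuples when $k\ge2$.

# Appendix

Appendix A collects standard facts. Appendices B, C and D contain the proofs for Sections 3, 4 and 5.

## A Preliminaries

**Fact 1 (Natarajan's lemma [25]).** The class $\mathcal F$ has at most $n^dc^{2d}$ restrictions to any $n$ points. Consequently, for $A\subseteq\mathcal Y$, the class $\{\mathbb 1_A\circ f:f\in\mathcal F\}$ has VC dimension $\tilde O(d)$.

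**Fact 2 (ERM under bounded noise [24]).** Let $(x,\tilde y)$ have a binary label with $|2\mathbb P(\tilde y=1\mid x)-1|\ge\gamma$ almost surely. Let a class of VC dimension $V$ contain the Bayes classifier. Given $\tilde O((V+\log(1/\delta))/(\gamma^2\eta))$ samples, with probability at least $1-\delta$, every empirical risk minimizer disagrees with the Bayes classifier on mass at most $\eta$.

**Fact 3 (Łojasiewicz's inequality [26, Corollary 2.6.7]).** Let $F,G$ be continuous semialgebraic functions on a compact semialgebraic set, with $F=0$ wherever $G=0$. Then $|F|^r\le C|G|$ for some integer $r\ge1$ and constant $C$.

**Posteriors.** For a cell $C$, let $\bar Q_C=\sum_{a\in C}p(a\mid C)Q_a^\Pi$. For $a\in C$, Bayes' rule gives
$$\mathbb P\big(y_J=a\mid O^\Pi=o,\ \Pi(y_J)=C\big)=p(a\mid C)\,\frac{Q^\Pi_a(o)}{\bar Q_C(o)}. \tag{1}$$
The pair $(O^\Pi,\Pi(y_J))$ carries the same information as $(J,W)$. Hence
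$$\frac{\chi(\Pi)}M=\sum_{C}p(C)\sum_{a\in C}\sum_o p(a\mid C)\,\frac{(Q^\Pi_a(o)-\bar Q_C(o))^2}{\bar Q_C(o)} .$$
By (1), $p(a\mid C)\,|Q^\Pi_a(o)-\bar Q_C(o)|/\bar Q_C(o)$ is the distance between two probabilities, so it is at most 1. Each sum over $o$ is thus at most $\|Q_a^\Pi-\bar Q_C\|_1\le2\,\mathrm{gap}(\Pi)$. This proves $\chi(\Pi)\le2cM\,\mathrm{gap}(\Pi)$.

## B Proofs for Section 3

### B.1 Upper bounds

**Lemma 1 (One call learns one split).** *Let $\Pi$ be a partition and let $a,b$ satisfy $\mathrm{TV}(Q_a^\Pi,Q_b^\Pi)\ge\lambda$. Suppose we have $g:\mathcal X\to\Pi$ with $\mathbb P(g(x)\ne\Pi(y))\le\kappa\lambda/(8cM)$. There is a set of labels $A$, independent of $g$, with the following properties.*

1. *It separates $a$ from $b$, and it separates no two labels with the same law $Q^\Pi$.*
2. *One call built from $\tilde O(c^2(d+\log(1/\delta))/(\lambda^2\eta))$ fresh bags returns, with probability at least $1-\delta$, an $f$ with $\mathbb P(\mathbb 1_A(f(x))\ne\mathbb 1_A(y))\le\eta$.*

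*Proof.* Choose a set $E$ of contexts with $Q^\Pi_a(E)-Q^\Pi_b(E)\ge\lambda$, and let $\tau(y)=Q^\Pi_y(E)$. The function $\tau$ takes at most $c$ values. So between $\tau(b)$ and $\tau(a)$ there is an open interval of length at least $\lambda/c$ containing none of them. Let $\theta$ be any point in the middle half of this interval, and put $A=\{y:\tau(y)>\theta\}$. Property 1 holds, and $|\tau(y)-\theta|\ge\lambda/(4c)$ on the support of $p$.

For each bag, draw $J$ and form the context $\hat O$ using the predicted colors $g(x_i)$. Then draw a binary pseudo-label $\tilde y$ for $x_J$ with
$$\mathbb P(\tilde y=1\mid \hat O)=\tfrac12\big(1+\mathbb 1\{\hat O\in E\}-\theta\big).$$
Let $\hat\tau(y)=\mathbb P(\hat O\in E\mid y_J=y)$. We have
$$|\hat\tau(y)-\tau(y)|\le\mathbb P(\hat O\ne O^\Pi\mid y_J=y)\le\frac{\lambda}{8c}.$$
For i.i.d. labels, the last step is a union bound over the other positions. For general tasks, it is the unconditional union bound divided by $p_y\ge\kappa$.

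Given $y_J$, the instance $x_J$ is independent of $\hat O$. Therefore
$$2\,\mathbb P(\tilde y=1\mid x_J)-1=\hat\tau(f^*(x_J))-\theta .$$
The Bayes classifier for $(x_J,\tilde y)$ is thus $\mathbb 1_A\circ f^*$, with margin $\gamma=\lambda/(8c)$. Moreover, $x_J$ has the instance marginal of $\mathcal D$. Call the oracle with the cost tables $\phi(u)=\mathbb 1\{\mathbb 1_A(u)\ne\tilde y\}$ and apply Facts 1 and 2. ∎

**Proof of Theorem 1.** Set $\eta=\frac1c\min\{\epsilon,\ \kappa\lambda/(8cM)\}$. Start with $\Pi=\Pi_0$ and the constant predictor $g$. While $\mathrm{gap}(\Pi)\ge\lambda$, apply Lemma 1, with confidence parameter $\delta/c$, to two labels that witness the gap. Then refine $\Pi$ by the set $A$.

After $j$ steps, each cell is identified by its membership in the sets $A_1,\dots,A_j$. If $f_1,\dots,f_j$ are the oracle's answers, let $g(x)$ be the cell with membership pattern $(\mathbb 1_{A_i}(f_i(x)))_{i\le j}$, or an arbitrary cell if there is none. Its error is at most $j\eta\le c\eta$, so Lemma 1 applies at the next step.

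Every step adds a cell, so there are at most $c-1$ calls. Output the most probable label of the cell $g(x)$. The final partition has gap below $\lambda$, so the risk is at most $\mathrm{err}(\Pi)+c\eta\le e(\lambda)+\epsilon$. Summing the sample sizes gives the stated bound. ∎

**Proof of Theorem 3, part 1.** Take $\lambda$ no larger than any nonzero value of $\mathrm{TV}(Q^\Pi_a,Q^\Pi_b)$. In round $j$, apply Lemma 1 with $\Pi=\Pi_{j-1}$ to successive pairs that $\Pi_j$ separates and that the sets chosen so far do not. By property 1, no chosen set cuts a cell of $\Pi_j$, so this selection ends exactly at $\Pi_j$.

The sets depend only on $\mu$, and the calls depend on earlier answers only through the predictor for $\Pi_{j-1}$. They therefore form one batch. The rest is the proof of Theorem 1, with $\delta$ of order $\epsilon$. ∎

### B.2 Lower bounds

**The random target.** Fix a partition $\Pi$ and let $\mathcal X=\Pi\times[N]$. Let $\pi$ be the law of a classifier whose values $f(C,u)\sim p(\cdot\mid C)$ are independent. Draw $f^*\sim\pi$ and let $\mathcal D_a$ be uniform on $(f^*)^{-1}(a)$. These sets are nonempty with probability tending to one as $N\to\infty$. Now draw $m$ bags, $\ell$ gold samples and one test sample $(x_0,y_0)$. They contain $T=mM+\ell+1$ instances.

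We analyze an *ideal experiment* instead. First draw all labels and weak labels. Give each instance the color of its label, and give the $T$ instances distinct uniformly random identifiers in $[N]$. Let $f^*$ agree with the labels on these instances and follow $\pi$ elsewhere.

**Lemma 2.** *The total variation distance between the two experiments tends to zero as $N\to\infty$.*

*Proof.* On an outcome of the ideal experiment with labels $a_1,\dots,a_T$, the ratio of the real to the ideal probability is
$$N(N-1)\cdots(N-T+1)\prod_{j=1}^T\frac{p(a_j\mid\Pi(a_j))}{|(f^*)^{-1}(a_j)|}.$$
By the law of large numbers, this ratio tends to 1 in probability under the ideal experiment. ∎

It therefore suffices to bound the test error in the ideal experiment. Averaging then gives a fixed class and distribution, and letting $N\to\infty$ removes the loss from Lemma 2.

The next lemma limits what an additive cost can gain from dependence.

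**Lemma 3 (Tail comparison).** *Let $X_1,\dots,X_n\subseteq\mathcal X$ be disjoint, and let $L=\sum_iL_i$, where $L_i(f)$ depends only on $f|_{X_i}$. Let $\rho$ be a law on classifiers. Suppose the density of $f|_{X_i}$ under $\rho$, relative to its law under $\pi$, has second moment $Z_i$ under $\pi$. Then for every $v$,*
$$\rho(L<v)\le n\,\big(Z_1\cdots Z_n\;\pi(L<v)\big)^{1/(2n)} .$$

*Proof.* Assume $\delta=\rho(L<v)>0$. Let $v_i$ be the least value with $\rho(L_i\le v_i)\ge\delta/n$, so that $\rho(L_i<v_i)<\delta/n$. By a union bound, some classifier has $L<v$ and $L_i\ge v_i$ for all $i$. Hence $\sum_iv_i<v$.

By Cauchy–Schwarz, $\pi(L_i\le v_i)\ge(\delta/n)^2/Z_i$. The $L_i$ are independent under $\pi$, so
$$\pi(L<v)\ge\prod_i\pi(L_i\le v_i)\ge\frac{(\delta/n)^{2n}}{Z_1\cdots Z_n}.\qquad∎$$

**The decoys.** Let $K=2^d-1$. Draw decoys $f_1,\dots,f_K\sim\pi$ independently of everything else, and let $\mathcal F=\{f_1,\dots,f_K,f^*\}$. The oracle returns the first minimizer in this order. In the *null run* of the learner, the oracle minimizes over the decoys only. Let $H_j$ be the set of classifiers that cost strictly less than the answer to the $j$-th call of the null run.

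**Lemma 4.** *For any fixed training data and coins of the learner, $\mathbb E\,\pi(H_1\cup\dots\cup H_q)\le q2^{-d}$, where the expectation is over the decoys.*

*Proof.* Draw one more decoy $f_{K+1}$. Let $B_i$ be the event that, in the run using all decoys except $f_i$, the classifier $f_i$ costs strictly less than the answer to some call. The decoys are i.i.d., so all $B_i$ have the same probability. For $i=K+1$, this probability is the expectation to be bounded.

Consider the run with all $K+1$ decoys. If index $i$ is never returned, then deleting $f_i$ does not change the run, and $B_i$ fails. At most $q$ indices are returned, so at most $q$ of the events $B_i$ occur. Thus $\mathbb P(B_{K+1})\le q/(K+1)$. ∎

**Proof of Theorem 2.**

*The null run.* Given the training data, the coins, the decoys and $x_0=(C,u)$, the test label has law $p(\cdot\mid C)$. So the null run errs with probability at least $\mathrm{err}(\Pi)$. The actual run is identical to it unless $f^*\in H_j$ for some $j$.

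*The posterior.* Let $\rho$ be the law of $f^*$ given the training data. Conditioning also on the coins and the decoys does not change it. Under $\rho$, the restrictions of $f^*$ to different bags and to individual points outside the bags are independent. On a bag, the law is $\mu(\mathbf y\mid W)$. On a gold sample it is a point mass, and elsewhere it agrees with $\pi$.

Let $X_i$ consist of the $i$-th instances of all bags, and add all points outside the bags to $X_1$. Each $X_i$ meets each bag once, so $f^*|_{X_i}$ has a product law. The second moment $Z_i$ is therefore a product over points.

Over the training data, each bag contributes to $Z_i$ an independent factor of mean $1+\chi_i$. Each gold sample contributes to $Z_1$ an independent factor $1/p(y\mid\Pi(y))$, whose mean is at most $c$. By Hölder's inequality,
$$\mathbb E\,(Z_1\cdots Z_M)^{1/(2M)}\le\prod_i(\mathbb EZ_i)^{1/(2M)}\le\big(c^\ell e^{m\chi(\Pi)}\big)^{1/(2M)}. \tag{2}$$

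*Comparing the runs.* The cost of every call splits over $X_1,\dots,X_M$. Given the training data and the coins, Lemma 3, Jensen's inequality and Lemma 4 give
$$\mathbb P(\exists j:f^*\in H_j)\le\sum_j\mathbb E\,\rho(H_j)\le qM\big(Z_1\cdots Z_M\;q2^{-d}\big)^{1/(2M)} .$$
Taking expectations and using (2) completes the proof. ∎

**Proof of Theorem 3, part 2.** We use the ideal experiment for $\Pi_0$, so that instances reveal no color. We add one level of decoys for each round.

*Construction.* Given $f^*$, a decoy of *level $j\in[t]$* has independent values $f(x)\sim p(\cdot\mid\Pi_j(f^*(x)))$. All decoys are independent given $f^*$. Starting from $n_t=1$, define for $j=t,\dots,1$
$$\beta_j=\frac1{B^3n_j},\qquad K_j=B^2\beta_j^{-M},\qquad n_{j-1}=n_j+K_j .$$
The class consists of $K_j$ decoys of each level $j$, together with $f^*$, to which we assign level $t+1$. Thus $n_j$ members have level above $j$. Since $n_{j-1}\le(B^6n_j)^M$, the class has size at most $n_0\le B^{6tM^t}\le2^d$.

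The oracle breaks ties by a fixed order that lists lower levels first. In the null run, calls of round $j$ are answered using levels at most $j$.

Let $\mathcal G_j$ consist of the bags, the coins, the function $\Pi_{j-1}\circ f^*$ and the decoys of level below $j$. It determines the calls of round $j$ in the null run. The null output is determined by $\mathcal G_{t+1}$. Given $\mathcal G_{t+1}$ and $x_0$, the test label follows the prior within its $\Pi_t$-cell. So the null run errs with probability at least $\mathrm{err}(\Pi_t)$.

*One call.* Condition on $\mathcal G_j$, fix a call of round $j$, and split its cost as $L=\sum_iL_i$ over the sets $X_i$ defined above. The values of $f^*$ on $X_i$ are independent. By (1), the law of a value in a bag is proportional to $p_aQ_a^{\Pi_{j-1}}(o)$ on its $\Pi_{j-1}$-cell, where $o$ is its context. The second factor is constant on cells of $\Pi_j$.

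Hence, given also the $\Pi_j$-colors of $f^*$ on $X_i$ alone, the restriction $f^*|_{X_i}$ has law
$$\nu_i=\bigotimes_{x\in X_i}p\big(\cdot\mid\Pi_j(f^*(x))\big).$$
The same holds for each decoy of level above $j$, because resampling within finer cells preserves $\nu_i$.

Let $v_i$ be the least value with $\nu_i(L_i\le v_i)\ge\beta_j$. It depends only on $\mathcal G_j$ and the $\Pi_j$-colors on $X_i$. Each member of level above $j$ has $L_i<v_i$ with probability at most $\beta_j$. So the probability that any of them costs less than $\sum_iv_i$ is at most $Mn_j\beta_j\le B^{-2}$.

Given $\mathcal G_j$ and $f^*$, each decoy of level $j$ independently has law $\bigotimes_i\nu_i$. It costs at most $\sum_iv_i$ with probability at least $\beta_j^M$. So the probability that none of them does is at most $e^{-B^2}\le B^{-2}$.

Outside these two events, the actual oracle gives the null answer. Summing over at most $B$ calls, the two runs differ with probability at most $2/B$. ∎

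## C Proofs for Section 4

**Proof of Theorem 4.** Case 1 is Corollary 1.

In case 2, Theorem 2 with $\Pi=\Pi^*$ gives $\ell=\Omega(d)$. For the upper bound, let $\Pi$ be discrete and let $\lambda=\min_{a\ne b}\mathrm{TV}(Q_a^\Pi,Q_b^\Pi)$, which is positive because there are no twins. One call on $\tilde O(d)$ gold samples gives, with probability $1-O(\epsilon)$, a classifier $g$ whose risk is at most the constant $\kappa\lambda/(8cM)$. Apply Lemma 1 with this $g$ to every pair of labels, taking $\eta$ and $\delta$ of order $\epsilon/c^2$. The resulting sets separate all labels, and we decode as in Theorem 1.

In case 3, supervised ERM gives the upper bound. For the lower bound, let $a,b$ be twins. For every position, every choice of the other labels and every $s$,
$$\frac{\mu(\dots,a,\dots,s)}{p_a}=\frac{\mu(\dots,b,\dots,s)}{p_b}.$$
So the law of a bag depends on $\mathcal D_a$ and $\mathcal D_b$ only through $p_a\mathcal D_a+p_b\mathcal D_b$.

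Assume $4\epsilon\le\min\{p_a,p_b\}$. Take $d$ pairs of points, each point of mass $4\epsilon/d$. In each pair, one point has label $a$ and the other has label $b$. Put the remaining mass of each label on one further point. Let $\mathcal F$ contain all $2^d$ orientations of the pairs, and choose the target uniformly.

The bags, and an oracle with a fixed tie-breaking order, are independent of the target. If $\ell\le d/(16\epsilon)$, the gold samples miss each pair with probability at least $1/2$. On a missed pair, the learner errs on half the mass in expectation. The expected risk is therefore at least $2\epsilon$. ∎

**Proof of Theorem 5, part 1.** We show how to refine a partition $\Pi$ that is not $k$-stable, given a predictor $g$ of its colors with error $O(\eta)$.

*The finer partition.* Let $I$ be a set of at most $k$ positions violating Definition 3. For $w=(s,C_1,\dots,C_M)$ in the support of $W$ and $\mathbf z\in\prod_{i\in I}C_i$, put
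$$R(\mathbf z,w)=\frac{\mathbb P(\mathbf y_I=\mathbf z\mid W=w)}{\prod_{i\in I}p(z_i\mid C_i)} .$$
Set $R=0$ on all other arguments. Let $\Pi'$ keep two labels of a cell together if replacing one by the other in a single coordinate never changes $R$. If $\Pi'=\Pi$, then each $R(\cdot,w)$ is constant on $\prod_{i\in I}C_i$. Being a density, it then equals 1, which contradicts the choice of $I$. So $\Pi'$ strictly refines $\Pi$.

*The call.* Take a fresh bag $(\mathbf x,s)$ and let $\hat W=(s,g(x_1),\dots,g(x_M))$. For each $i\in I$, take an instance $x_i'$ from a uniform position of another fresh bag. Use the cost
$$-2R\big(f(\mathbf x_I),\hat W\big)+R\big(f(\mathbf x'_I),\hat W\big)^2\prod_{i\in I}\frac{\mathbb 1\{g(x_i')=g(x_i)\}}{p(g(x_i))}, \tag{3}$$
summed over $\tilde O(d/\eta^2)$ independent copies. Each sampled instance enters at most one tuple.

Let $\mathbb P_0$ be the law that draws $W$ and then, independently for $i\in I$, draws $(x_i,y_i)$ from $\mathcal D$ conditioned on the color $C_i$. The true law of $(W,\mathbf x_I,\mathbf y_I)$ has density $R(\mathbf y_I,W)$ relative to $\mathbb P_0$. If $g$ were exact, the mean of (3) would therefore be
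$$\mathbb E_0\big(R(f(\mathbf x_I),W)-R(\mathbf y_I,W)\big)^2-\mathbb E_0R(\mathbf y_I,W)^2 ,$$
whose first term vanishes at $f^*$.

The cost is bounded by a constant, so the errors of $g$ change its mean by $O(\eta)$. By Fact 1 and symmetrization, all empirical means are within $O(\eta)$ of their expectations with probability $1-O(\eta)$. Hence an $\eta$-accurate answer $f$ makes the first term $O(\eta)$. Since $R$ takes finitely many values,
$$\mathbb P_0\big(R(f(\mathbf x_I),W)\ne R(\mathbf y_I,W)\big)=O(\eta). \tag{4}$$

*Decoding.* Let $\Gamma(u\mid a)=\mathbb P(f(x)=u\mid y=a)$. Suppose $a,b$ share a cell of $\Pi$ but not of $\Pi'$. Then $R(\mathbf z,w)\ne R(\mathbf z',w)$ for some $w$ and some $\mathbf z,\mathbf z'$ that differ only in $z_i=a$ and $z'_i=b$. Both $(\mathbf z,w)$ and $(\mathbf z',w)$ have positive probability under $\mathbb P_0$.

For $j\in I\setminus\{i\}$, choose $u_j$ with $\Gamma(u_j\mid z_j)\ge1/c$. For any $u_i$, the value $R(\mathbf u,w)$ differs from at least one of $R(\mathbf z,w)$ and $R(\mathbf z',w)$. By (4),
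$$\min\{\Gamma(u_i\mid a),\Gamma(u_i\mid b)\}=O(\eta).$$
So the map $(C,u)\mapsto\Pi'(\arg\max_{a\in C}\Gamma(u\mid a))$, applied to $(g(x),f(x))$, predicts $\Pi'(y)$ with error $O(\eta)$.

The learner does not know this map, so it branches over all of the at most $c^{c^2}$ possibilities. Starting from $\Pi_0$, it reaches a $k$-stable partition in at most $c-1$ steps. Predicting the most probable label of each cell gives $O(1)$ candidates, one of which has risk at most $e_k+O(\eta)$. Take $\eta=\Theta(\epsilon)$ and select a candidate using the gold samples. ∎

**Proof of Theorem 5, part 2.** Use the construction of Theorem 2 for a $k$-stable partition $\Pi$ with $\mathrm{err}(\Pi)=e_k$. Lemma 4 holds for arbitrary costs, and the null run has risk at least $e_k$. Under $\rho$, any $k$ points of a bag have the same joint law as under $\pi$. It remains to show that the two runs differ with probability $o(1)$.

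*Disjoint tuples.* Say that two tuples of a call conflict if they meet a common bag. Each tuple conflicts with at most $k(M-1)$ others. So the tuples can be divided into $n=kM$ groups without conflicts. Let $X_i$ be the union of the tuples in group $i$.

The sets $X_i$ are disjoint, the cost splits over them, and each meets each bag in at most $k$ points. Thus $f^*|_{X_i}$ follows $\pi$ except on gold samples, and $Z_1\cdots Z_n\le p_{\min}^{-\ell}$. By Lemmas 3 and 4, the runs differ with probability at most
$$qn\big(q\,p_{\min}^{-\ell}\,2^{-d}\big)^{1/(2n)}=o(1).$$

*Arbitrary tuples.* Let the oracle return the best decoy whenever that answer is $\alpha$-accurate, and $f^*$ otherwise. Scale a call so that the ranges of its cost tables sum to 1, and let $v$ be the cost of the best decoy. The oracle returns $f^*$ only if $L(f^*)<v-\alpha$.

Call each bag, and each point outside the bags, a *block*. The *weight* of a block is the sum of the ranges of the tables whose tuples meet it. The weights sum to at most $k$, so at most $k/\beta$ blocks have weight above a threshold $\beta$. Condition on the values of $f$ on these blocks and on the gold samples.

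By $k$-stability, $L$ has the same conditional mean under $\rho$ and under $\pi$. The squared weights of the remaining blocks sum to at most $k\beta$. By McDiarmid's inequality, under either law, a deviation of $\alpha/2$ in a given direction has probability at most $\zeta=\exp(-\alpha^2/(2k\beta))$.

If $\rho(L<v-\alpha)>\zeta$, then some conditional mean is below $v-\alpha/2$. In that case,
$$\pi(L<v)\ge(1-\zeta)\,p_{\min}^{\,\ell+kM/\beta}.$$
Take $\beta=C/d$ for a large constant $C$. For large $d$, the right side is at least $2^{-d/2}$, and $\zeta=2^{-\Omega(d)}$. By Lemma 4 and Markov's inequality, the probability that some call has $\pi(L<v)\ge2^{-d/2}$ is at most $q2^{-d/2}$. So the runs differ with probability at most $q2^{-d/2}+q\zeta=o(1)$. ∎

## D Proofs for Section 5

For the tasks $\mu_{\sigma,p}$, we can define $Q_a^\Pi$ for every label $a$ and every partition of $\mathcal Y$ by placing $a$ at position $J$. Its entries are polynomials in $p$.

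**Proof of Theorem 6.**

*Necessity.* If $\sigma$ is not color-unambiguous, then some prior has $\mathrm{err}(\Pi^*)>0$. Suppose an oracle-efficient learner achieves risk $\epsilon=\mathrm{err}(\Pi^*)/3$, possibly up to renaming. Choosing among the $c^c$ renamings with a constant number of gold samples gives risk $2\epsilon$. For large $d$, this contradicts Theorem 2.

*A uniform bound on gaps.* Let $\sigma$ be color-unambiguous and let $\Pi$ partition $\mathcal Y$. As functions of $p$, both $\mathrm{err}(\Pi)$ and
$$G(p)=\max_{\Pi(a)=\Pi(b)}p_ap_b\,\mathrm{TV}(Q_a^\Pi,Q_b^\Pi)$$
are continuous and semialgebraic on the simplex. If $G(p)=0$, then the restriction of $\Pi$ to the support of $p$ is stable. It is then discrete, so $\mathrm{err}(\Pi)=0$. Fact 3 gives
$$\mathrm{err}(\Pi)^r\le C\,G(p)\le C\,\mathrm{gap}(\Pi).$$
There are finitely many pairs $(\sigma,\Pi)$, so one choice of $r$ and $C\ge1$ works for all of them. For any $\epsilon_0\in(0,1)$, the value $\lambda=\epsilon_0^r/C$ thus gives $e(\lambda)\le\epsilon_0$ for every prior.

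*Removing knowledge of the task.* The learner of Theorem 1 uses the task only to choose the support, the number of steps, the triple $(E,A,\theta)$ at each step, and one label in each final cell. In Lemma 1, $\theta$ can be taken from a grid of spacing $\lambda/(4c)$. All other choices range over sets of constant size.

Trying every sequence of choices takes $O(\lambda^{-(c-1)})$ calls and $\mathrm{poly}(d,1/\epsilon_0)$ bags. With probability at least $1-\epsilon_0$, the resulting list contains a classifier of risk at most $2\epsilon_0$.

*Selection.* Using fresh bags, choose a classifier $h$ from the list and a transition $\sigma'$ that minimize the frequency of $\sigma'(h(\mathbf x))\ne s$. If $\sigma$ is known, fix $\sigma'=\sigma$. With $\tilde O(1/\epsilon_0^2)$ bags and probability $1-O(\epsilon_0)$,
$$\mathbb P\big(\sigma'(h(\mathbf x))\ne s\big)\le(2M+1)\epsilon_0 . \tag{5}$$
Choose $\epsilon_0$ so that the right side is less than $(\epsilon/c^2)^M$. We finish by adapting the repeated-error argument of [1]. Let $E_{a,u}=\mathbb P(y=a,\ h(x)=u)$.

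For part 1, suppose $\mathcal R(h)>\epsilon$. Then $E_{a,u}\ge\epsilon/c^2$ for some $a\ne u$. With probability at least $(\epsilon/c^2)^M$, all labels in a bag are $a$ and all predictions are $u$. By $M$-unambiguity, this contradicts (5).

For part 2, suppose the risk up to renaming exceeds $\epsilon$. Then $E_{a,u}$ and $E_{b,u}$ are both at least $\epsilon/c^2$ for some $u$ and some $a\ne b$. The transition $\sigma$ is not constant on $\{a,b\}^M$, since otherwise $\Pi_0$ would be stable for the uniform prior on $\{a,b\}$. So some $\mathbf y\in\{a,b\}^M$ has $\sigma(\mathbf y)\ne\sigma'(u,\dots,u)$. With probability at least $(\epsilon/c^2)^M$, the labels are $\mathbf y$ and all predictions are $u$. This again contradicts (5).

Rescaling $\epsilon$ by a constant gives both claims in expectation. ∎

**Proof of Proposition 1.** Fix $a\ne b$ and let $s_a=\sigma(a,\dots,a)$. Consider the polynomial
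$$\Delta(p)=\sum_{i=1}^M\big[\mathbb P(s=s_a\mid y_i=b)-\mathbb P(s=s_a\mid y_i=a)\big].$$
At the prior with mass $1-t$ on $a$ and mass $t$ on $b$, it equals the derivative of $\mathbb P(s=s_a)$ with respect to $t$. By $M$-unambiguity, this probability goes from 1 to 0 as $t$ goes from 0 to 1.

So $\Delta$ is not identically zero on the simplex, and its zero set has measure zero. Outside that set, $Q_a^{\Pi_0}\ne Q_b^{\Pi_0}$. A union over all pairs of labels completes the proof. ∎
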